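# Gaussian textures are determined by their monogenic phase and orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monogenic signal splits an image into an amplitude, a phase and an orientation, and the last two are commonly said to carry its structure. We prove an exact form of this statement for Gaussian textures. Consider a centered stationary Gaussian field on the plane whose spectral density $g\not\equiv0$ satisfies $\int(|\xi|^{-2}+|\xi|^{\varepsilon})g(\xi)\,d\xi<\infty$ for some $\varepsilon>0$. This class contains the lighthouse fields filtered by a radial wavelet. Almost surely, every monogenic signal with polynomial growth in mean that has the same phase and orientation is a constant multiple of the monogenic signal of the field. One scale suffices, and the competing signal need not be smooth or band-limited. When $g$ has no finite exponential moment, agreement on an arbitrarily small disc is enough. This local statement rests on a deterministic theorem, which shows that non-uniqueness for a Hölder image forces some level lines of its potential to be real analytic. We deduce a least squares reconstruction that is consistent as the window grows and the phase error vanishes. For sufficiently regular periodic textures that are not unidirectional, we prove that the reconstruction is Lipschitz stable.

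**Keywords:** Gaussian field, Monogenic signal, Riesz transform, Reconstruction from phase, Anisotropy, Partial analyticity.

**2020 Mathematics Subject Classification.** Primary: 60G60, 94A12. Secondary: 60G15, 62M40, 35B65, 42B20.

## 1. Introduction

Much of the visual content of an image lies in its phase [20]. The monogenic signal of Felsberg and Sommer [10] gives a local version of this idea. It joins an image to its two Riesz transforms, and its spherical coordinates at each point are called amplitude, phase and orientation. The amplitude is read as local contrast, and the two angles as local structure. Combined with wavelets [23], this representation is a standard tool in texture analysis.

Textures are often modeled by Gaussian fields, such as the anisotropic fractional Brownian fields of Bonami and Estrade [6]. Olhede, Ramírez and Schreier [19] used the monogenic signal to detect their directionality. Biermé, Carré, Lacaux and Launay [4] studied it for lighthouse fields, whose spectrum fills a double cone. They computed one-point laws of the monogenic coordinates, and estimated the Hurst index from the amplitudes at two scales. The one-point law of the two angles does not involve this index. It is then natural to ask how much of a texture survives when the amplitude is discarded.

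In dimension one a great deal is lost, since a band-pass analytic signal can be multiplied by a slow positive modulation without changing its phase. In dimension two, the known results use a band limit or several filters. Zero crossings determine suitable images within a band-limited class [8]. Reconstruction from local Gabor phases is studied in [3], and Zang and Sommer [24] reconstruct images from monogenic phases by a coarse-to-fine procedure across scales. For the complementary problem of reconstruction from wavelet moduli, see [18]. We know of no uniqueness theorem for the monogenic phase and orientation at a single scale.

The closest mathematical work comes from geomagnetism. A monogenic signal is the boundary value of a harmonic gradient, so our question is a flat version of the direction problem, which asks whether a harmonic field outside a sphere is determined by its direction on the sphere. Uniqueness can fail there [21, 13], and the axisymmetric case is solved in [14]. Hulot, Khokhlov and Le Mouël [12] used the maximum principle to bound the dimension of the solution space by the number of dip poles minus one. Dip poles correspond to zeros of the Riesz vector. A stationary texture typically has infinitely many, so a bound of this type gives no information.

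In this paper we prove that only a multiplicative constant is lost (Theorem 4.2). The result holds almost surely for stationary Gaussian fields whose spectral density satisfies two mild moment conditions, among all competitors with polynomial growth in mean. For non-analytic fields, the two angles on any disc already determine the image on the whole plane.

The main step is deterministic (Theorem 3.2): where two Hölder images share their angles and their ratio is not locally constant, certain level lines must be analytic. Its proof combines the hodograph transform of [15] with the parameter trick of [2]. Conclusions of a similar kind are known for streamlines of steady flows [7, 16]. We then show that a non-analytic Gaussian field has no such level line. Analytic fields require a separate Liouville theorem, which we obtain by translating the sample until it resembles its own covariance function.

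Section 2 defines monogenic signals and the Gaussian model. Section 3 studies deterministic images with the same phase and orientation. Section 4 contains the uniqueness theorem, and Section 5 treats reconstruction from inexact data. The proofs are gathered in the Appendix.

## 2. Monogenic signals of Gaussian random fields

### 2.1. Monogenic signals and their potentials

The Riesz transforms $\mathcal R_1,\mathcal R_2$ and the operator $\Lambda$ are the Fourier multipliers $-i\xi_k/|\xi|$ and $|\xi|$. For a bounded function $\phi$ with bounded Hölder gradient,
$$\Lambda\phi(x)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R^2}\frac{\phi(x)-\phi(y)}{|x-y|^3}\,dy. \tag{1}$$
Throughout, "analytic" means real analytic, and Hölder exponents lie in $(0,1)$.

**Definition 2.1.** A measurable map $G=(G_0,G_1,G_2):\mathbb R^2\to\mathbb R^3$ is a *monogenic signal* if $\int|G(x)|(1+|x|)^{-m}dx<\infty$ for some $m$, if $\partial_1G_2=\partial_2G_1$, and if
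$$\widehat G_k=-i\frac{\xi_k}{|\xi|}\widehat G_0\quad\text{on }\mathbb R^2\setminus\{0\},\qquad k=1,2.$$
A *potential* of $G$ is a function $w\in W^{1,1}_{\rm loc}$ with $\nabla w=-(G_1,G_2)$.

This class contains $(G_0,\mathcal R_1G_0,\mathcal R_2G_0)$ for every $G_0\in L^2(\mathbb R^2)$, and for every periodic, locally square integrable $G_0$ with zero mean. By Poincaré's inequality a potential also has polynomial growth in mean, and $\widehat G_0=|\xi|\widehat w$ away from the origin. We identify functions that agree almost everywhere.

**Proposition 2.2.** *Let $G$ be a monogenic signal with potential $w$.*

*(i) For every large integer $k$ and every $\eta\in C_c^\infty(\mathbb R^2)$,*
$$\int G_0\,\Delta^k\eta=\int w\,\Lambda\Delta^k\eta. \tag{2}$$

*(ii) If $\chi\in C_c^\infty(\mathbb R^2)$ equals $1$ on an open disc $D$, then $G_0-\Lambda(\chi w)$ is analytic on $D$.*

*(iii) If $G$ is $C^\alpha$ near $p$, there is a harmonic function $W(x,t)$ in a half-ball of $\{t>0\}$ centered at $(p,0)$, of class $C^{1,\alpha}$ up to $t=0$, such that $W=w$ and $\partial_tW=-G_0$ on $t=0$.*

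*(iv) If $G$ vanishes on a disc, then $G=0$.*

*Proof.* See Appendix. Assertion (iv) is a form of the antilocality theorem of M. Riesz [22]. □

Where a monogenic signal $F$ does not vanish, we write
$$F=A\,\nu,\qquad A=|F|,\qquad \nu=(\cos\varphi,\ \sin\varphi\cos\theta,\ \sin\varphi\sin\theta).$$
Here $A$ is the amplitude, $\varphi$ the phase and $\theta$ the orientation. A signal $G$ with the same phase and orientation satisfies $G\times F=0$. We only use this weaker, linear condition.

### 2.2. The Gaussian model

**Definition 2.3.** An even function $g\ge0$, not almost everywhere zero, is an *admissible* spectral density if
$$\int_{\mathbb R^2}\big(|\xi|^{-2}+|\xi|^{\varepsilon}\big)g(\xi)\,d\xi<\infty\quad\text{for some }\varepsilon>0. \tag{3}$$
With $\mathcal W$ an isotropic complex Gaussian white noise, the associated monogenic field and its potential are
$$F(x)=\Re\int e^{ix\cdot\xi}\Big(1,-\frac{i\xi_1}{|\xi|},-\frac{i\xi_2}{|\xi|}\Big)\sqrt{g(\xi)}\,\mathcal W(d\xi),\qquad v(x)=\Re\int e^{ix\cdot\xi}\frac{\sqrt{g(\xi)}}{|\xi|}\,\mathcal W(d\xi).$$
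The field is of *analytic type* if $\int e^{\varepsilon|\xi|}g(\xi)d\xi<\infty$ for some $\varepsilon>0$.

By (3), the pair $(v,F)$ is stationary and has a locally Hölder version. Almost surely, $F$ is a monogenic signal with potential $v$. Fields of analytic type have analytic paths.

**Example 2.4.** Let $X$ be an anisotropic fractional Brownian field with spectral density $f(\xi)=t(\xi/|\xi|)|\xi|^{-2H-2}$, where $H\in(0,1)$ and $t\in L^1(S^1)$. Lighthouse fields are those for which $t$ is the indicator of a double cone. Let $u$ be a filter with $|\widehat u(\xi)|\le C\min(1,|\xi|^2)$. Then $g=|\widehat u|^2f$ is admissible unless it vanishes, and $F$ has the law of the field $(\mathcal MX(\tau_xu))_x$ studied in [4]. This covers every radial Schwartz wavelet with zero mean, as well as the high-pass filter $\widehat u(\xi)=1-e^{-|2\pi\xi|^2/2}$ of [4].

Band-limited wavelets give fields of analytic type. The high-pass filter does not, and neither does any non-zero compactly supported wavelet. Indeed, otherwise the projections of $u$ on a set of directions of positive measure would be analytic and compactly supported, hence zero, and the entire function $\widehat u$ would vanish.

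## 3. Images with the same phase and orientation

In this section $F$ and $G$ are deterministic monogenic signals, with potentials $v$ and $w$. A competitor first inherits regularity from $F$.

**Proposition 3.1.** *Assume that $F$ is locally Hölder and does not vanish on an open set $\Omega$, and that $G\times F=0$ almost everywhere on $\Omega$. Then $G$ is locally Hölder on $\Omega$. If $F$ is analytic on $\Omega$, then $G$ is analytic on $\Omega\cap\{\nabla v\ne0\}$.*

*Proof.* See Appendix. □

The next theorem goes in the opposite direction: a non-trivial competitor imposes regularity on $F$.

**Theorem 3.2.** *Assume that $F$ is Hölder near a point $p$, that $F_0(p)\neq0$ and $\nabla v(p)\ne0$, and that $G\times F=0$ almost everywhere near $p$. Then there is a $C^2$ function $\Psi$ such that*
$$w=\Psi(v)\quad\text{and}\quad G=\Psi'(v)F\quad\text{near }p. \tag{4}$$
*If $\Psi''(v(p))\ne0$, the level line of $v$ through $p$ is an analytic curve near $p$.*

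*Proof.* See Appendix. □

**Remark 3.3.** The field $F=(\cos2x_1,\sin2x_1,0)$ has the same phase and orientation as the monogenic signal $(2+\cos x_1)F$. Its level lines are straight, as Theorem 3.2 allows. The same modulation works for any image that depends only on $x_1$ and has its spectrum in $\{|\xi_1|\ge2\}$. Uniqueness therefore fails for unidirectional band-pass textures.

For analytic images Theorem 3.2 is no restriction, but the local relations (4) can then be glued. A comparable gluing question for analytic steady Euler flows is treated in [9].

**Proposition 3.4.** *Assume that $F$ is analytic on $\mathbb R^2$, that $\Omega=\{\nabla v\ne0\}$ is non-empty and connected, and that $G\times F=0$ almost everywhere. Then (4) holds on all of $\Omega$, with one function $\Psi$ analytic on the interval $v(\Omega)$.*

*Proof.* See Appendix. □

## 4. Uniqueness for Gaussian fields

**Proposition 4.1.** *Let $v$ be a centered stationary Gaussian field with $C^1$ paths, whose spectral measure $\rho$ satisfies $\int e^{\varepsilon|\xi|}\rho(d\xi)=\infty$ for every $\varepsilon>0$. There is a deterministic orthonormal frame in which the following holds almost surely. For every rational $s$, the set $\{v=s\}$ contains no analytic arc $x_2=Y(x_1)$ along which $\partial_2v\ne0$.*

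*Proof.* See Appendix. □

We can now state the main result. The exceptional event does not depend on the competitor or on the disc.

**Theorem 4.2.** *Let $F$ be the monogenic field associated with an admissible spectral density.*

*(i) Almost surely, every monogenic signal $G$ such that $G\times F=0$ almost everywhere on $\mathbb R^2$ is a constant multiple of $F$.*

*(ii) If $F$ is not of analytic type, then almost surely every monogenic signal $G$ such that $G\times F=0$ almost everywhere on some disc is a constant multiple of $F$ on the whole plane.*

*Proof.* See Appendix. □

**Remark 4.3.** The theorem applies to filtered lighthouse fields with any Hurst index and any positive opening, however small, in contrast with Remark 3.3. One realization of $(\varphi,\theta)$ determines $F_0$ up to a constant. By the ergodic theorem it then determines $g$ up to a constant. For a known radial wavelet, it thus determines the Hurst index and the spectral cone, although the one-point law of $(\varphi,\theta)$ does not depend on the Hurst index.

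## 5. Reconstruction from inexact data

### 5.1. Growing windows

Let $\mathcal H$ be the Hilbert space of monogenic signals with finite norm
$$\|G\|^2=\int|G(x)|^2(1+|x|)^{-3}dx.$$
Almost surely $F\in\mathcal H$. The data are measurable fields $\nu_n:\mathbb R^2\to\mathbb R^3$ with $|\nu_n|\le1$, equal to zero where nothing is observed. They may be sampled, quantized or noisy. With $B_1$ the unit disc, let $\widetilde G_n$ solve the linear least squares problem
$$\min_{G\in\mathcal H}\ \|G\times\nu_n\|^2+\lambda_n\|G\|^2\qquad\text{subject to}\qquad\int_{B_1}G\cdot\nu_n=1. \tag{5}$$

**Theorem 5.1.** *Let $F$ be as in Theorem 4.2. Almost surely, whenever $\nu_n\to\nu$ locally in measure, $\lambda_n\downarrow0$ and $\|F\times\nu_n\|^2/\lambda_n\to0$, problem (5) has a unique solution for large $n$, and*
$$\widetilde G_n\longrightarrow F\Big/\!\int_{B_1}A\qquad\text{in }\mathcal H.$$

*Proof.* See Appendix. □

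For instance, if $\nu$ is observed on the disc of radius $n$ with uniform error at most $\varepsilon_n\downarrow0$, one may take $\lambda_n=\varepsilon_n+1/n$. The spectral density does not enter (5).

### 5.2. Periodic textures

Computations with the Fourier transform treat images as periodic. On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, let $\mathcal H_{\rm per}$ be the space of signals $(G_0,\mathcal R_1G_0,\mathcal R_2G_0)$, where $G_0\in L^2(\mathbb T^2)$ has zero mean.

**Theorem 5.2.** *Let $F_0$ be a centered stationary Gaussian field on $\mathbb T^2$ with spectral weights $(g_k)_{k\in\mathbb Z^2}$. Assume that $g_0=0$, that $\sum|k|^3g_k<\infty$, and that $\{k:g_k>0\}$ is not contained in a line. Then almost surely $F=(F_0,\mathcal R_1F_0,\mathcal R_2F_0)$ does not vanish, and there is a random $\kappa>0$ such that*
$$\kappa\,\min_{c\in\mathbb R}\|G-cF\|_{L^2}\le\|G\times\nu\|_{L^2}\qquad\text{for all }G\in\mathcal H_{\rm per}. \tag{6}$$

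*Proof.* See Appendix. □

The condition on the support says that the Riesz structure tensor is invertible, that is, that the coherence index of [4] is less than one.

Suppose that $\|\widetilde\nu-\nu\|_\infty\le\varepsilon$. Then $F/\|F\|_{L^2}$ satisfies $\|G\times\widetilde\nu\|_{L^2}\le\varepsilon$. By (6), every unit vector of $\mathcal H_{\rm per}$ with this property lies within $2\varepsilon/\kappa$ of the line $\mathbb RF$.

## 6. Conclusion

For admissible Gaussian textures, the monogenic phase and orientation at one scale determine the filtered image up to a constant. For non-analytic fields this information is already present in every disc. The image is recovered by linear least squares, with Lipschitz stability in the periodic setting of Theorem 5.2.

Three questions remain open. We do not know whether a single disc suffices for fields of analytic type. Our argument gives no lower bound on $\kappa$ in terms of the size of the image. Finally, the results concern continuous images and do not cover sampling at a fixed pixel size.

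## Appendix A. Proofs

Rotations of the plane, acting also on $(G_1,G_2)$, preserve all our definitions. We write $[\cdot]_\beta$ for the Hölder seminorm and use two classical facts.

**(S)** Let $W$ be $C^{1,\alpha}$ on a closed half-ball and $C^2$ inside. Suppose that $\sum\gamma^{ij}\partial_{ij}W=0$, with $\gamma\in C^\alpha$ uniformly elliptic, and that $\ell\cdot\nabla W=0$ on the flat boundary, with $\ell$ smooth and transversal. Then $W$ is $C^{2,\alpha}$ up to the interior of the flat boundary (apply [11, Theorem 6.31] to a cut-off of $W$). If $\gamma$ and $\ell$ are analytic, so is $W$ there [17, Chapter 8].

**(D)** On the half-space $\{t\geq0\}$, let $a\in C^{1,\beta}$ and $b\in C^{2,\beta}$ be bounded, with $\Delta a=\operatorname{div}f$, $a(\cdot,0)=m$ and $b(\cdot,0)=0$. Then $[\nabla a]_\beta\le C([f]_\beta+[\nabla m]_\beta)$ and $[\nabla^2b]_\beta\le C[\Delta b]_\beta$. These are the boundary Schauder estimates of [11, Chapters 4 and 8] after scaling.

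The Cameron–Martin theorem, Gaussian concentration and Sudakov's inequality can be found in [5].

### Proof of Proposition 2.2

(i) Choose an integer $m$ such that $G$ and $w$ are integrable against $(1+|x|)^{-m}$, and let $2k\ge m$. Put $\psi=\Delta^k\eta$ and $\widehat\psi_\varepsilon=(1-\zeta(\xi/\varepsilon))\widehat\psi$, where $\zeta\in C_c^\infty$ equals $1$ near $0$. Then $\int G_0\psi_\varepsilon=\int w\Lambda\psi_\varepsilon$.

Since $\widehat\psi$ vanishes to order $2k$ at $0$, the derivatives of order at most $m$ of $\zeta(\xi/\varepsilon)\widehat\psi$ and $|\xi|\zeta(\xi/\varepsilon)\widehat\psi$ tend to $0$ in $L^1$. Hence $\psi_\varepsilon\to\psi$ and $\Lambda\psi_\varepsilon\to\Lambda\psi$ for the norm $\sup(1+|x|)^m|\cdot|$, which gives (2).

(ii) Recall that $\Delta|x|^{-s}=s^2|x|^{-s-2}$. By (1), outside the support of $\eta$ we have $\Lambda\Delta^k\eta=c_k|\cdot|^{-3-2k}*\eta$ with $c_k\ne0$. So (2) gives, on $D$,
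$$\Delta^k\big(G_0-\Lambda(\chi w)\big)(x)=c_k\int\frac{(1-\chi(y))w(y)}{|x-y|^{3+2k}}\,dy.$$
The right side is analytic on $D$, and $\Delta^k$ is elliptic.

(iii) Take $\chi$ supported where $G$ is $C^\alpha$. The Poisson extension of $\chi w$ is $C^{1,\alpha}$, with normal derivative $-\Lambda(\chi w)$. By (ii) and the Cauchy–Kovalevskaya theorem, we may add a local harmonic function with Cauchy data $0$ and $\Lambda(\chi w)-G_0$.

(iv) We may assume that $w=0$ on the disc $D$. The function
$$P(x,t)=\int w(y)\,(|x-y|^2+t^2)^{-3/2-k}dy$$
is analytic on the connected set $\{t\ne0\}\cup(D\times\{0\})$, and is even in $t$. By (2), $P(\cdot,0)=0$ on $D$. Each $\partial_t^{2j}P(\cdot,0)$ is a multiple of $\Delta^jP(\cdot,0)$ on $D$, so $P=0$.

As $t\downarrow0$, $t^{2k+1}P(\cdot,t)$ tends in $L^1_{\rm loc}$ to a non-zero multiple of $w$. Thus $w=0$. Then $G_0$ is a polynomial that vanishes on $D$, and $G=0$. □

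### Proof of Proposition 3.1

Let $\mathcal D=(\Lambda,-\partial_1,-\partial_2)$, with symbol $d(\xi)=(|\xi|,-i\xi_1,-i\xi_2)$. For $\xi\neq0$, the real and imaginary parts of $d(\xi)$ are linearly independent. Hence $e\times d(\xi)\ne0$ for all $e\in\mathbb R^3\setminus\{0\}$. The matrix multiplier
$$Q_e=\frac{d\,(e\times d)^*}{|e\times d|^2}$$
is smooth in $(e,\xi)$, homogeneous of degree $0$ in $\xi$, and satisfies $Q_e(e\times\mathcal Dz)=\mathcal Dz$. Away from the origin its kernel $K_e$ is smooth and homogeneous of degree $-2$.

Fix $p\in\Omega$, and a cut-off $\chi$ equal to $1$ near $p$ and supported in a disc of $\Omega$ on which $F$ is $C^\alpha$. By Proposition 2.2(ii), $f=\mathcal D(\chi w)-\chi G\in H^{-2}$ is smooth near $p$. Since $F\times\chi G=0$,
$$\chi G=Q_e\big((e-F)\times\chi G\big)+S(e,\cdot),\qquad S(e,\cdot)=Q_e(e\times f)-f.$$
The function $S(e,x)$ is smooth for $e\ne0$ and $x$ near $p$.

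Convolve this identity with a mollifier $\phi_\varepsilon$, evaluate it at $x$, and take $e=F(x)$. As $|Q_e\phi_\varepsilon(x)|\le C|x|^{-2}$, dominated convergence gives, for almost every $x$ near $p$,
$$G(x)=S(F(x),x)+\int K_{F(x)}(x-y)\big[(F(x)-F(y))\times\chi(y)G(y)\big]dy. \tag{7}$$

The kernel in (7) is $O(|x-y|^{\alpha-2})$. Finitely many applications of Young's inequality on shrinking discs show that $G$ is bounded near $p$. When $x$ is replaced by $x'$, with $|x-y|\ge2|x-x'|$, the kernel changes by $O(|x-x'|^\alpha|x-y|^{-2})$. So (7) shows that $G$ is $C^{\alpha'}$ near $p$ for every $\alpha'<\alpha$.

Now let $F$ be analytic and, after a rotation, $F_2(p)\ne0$. The extension $W$ of Proposition 2.2(iii) satisfies $F_2\,\partial_tW-F_0\,\partial_2W=0$ on $t=0$. This condition is transversal with analytic coefficients, so $W$ is analytic by (S). □

### Two lemmas for Theorem 3.2

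**Lemma A.1.** *Let $\ell=(\ell',\ell_3)\in\mathbb R^3$ with $\ell_3\ne0$. Let $a\in C^{1,\beta}$ and $b\in C^{2,\beta}$ be compactly supported in $\{t\ge0\}$, with $b=\partial_tb=0$ on $t=0$. If*
$$\Delta a=\operatorname{div}f,\qquad\Delta b+\ell\cdot\nabla a=f_0,$$
*then $[\nabla a]_\beta+[\nabla^2b]_\beta\le C([f]_\beta+[f_0]_\beta)$, where $C$ depends only on $\ell$ and $\beta$.*

*Proof.* Write $a=a_0+a_1$, where $a_1$ is the Poisson extension of $m=a(\cdot,0)$. By (D), the function $q=f_0-\ell\cdot\nabla a_0$ satisfies $[q]_\beta\le C([f]_\beta+[f_0]_\beta)$.

Take the Fourier transform in $x$. The two boundary conditions on $b$ give $\int_0^\infty e^{-|\xi|t}\widehat{\Delta b}\,dt=0$. Since $\Delta b=q-\ell\cdot\nabla a_1$ and $\widehat a_1=e^{-|\xi|t}\widehat m$, we get
$$\widehat{\nabla m}(\xi)=\frac{2i\xi|\xi|}{i\ell'\cdot\xi-\ell_3|\xi|}\int_0^\infty e^{-|\xi|t}\,\widehat q(\xi,t)\,dt.$$
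As $\ell_3\ne0$, the first factor is smooth off the origin and homogeneous of degree $1$. The dyadic block of $\nabla m$ at frequency $2^j$ is therefore bounded by
$$C\int_0^\infty2^je^{-c2^jt}\,2^{-j\beta}[q]_\beta\,dt\le C2^{-j\beta}[q]_\beta .$$
Thus $[\nabla m]_\beta\le C[q]_\beta$. We conclude by applying (D) to $a$ and then to $b$. □

**Lemma A.2.** *Let $E,E'$ be Banach spaces, and let $\mathcal N$ be analytic from a neighborhood of $0$ in $\mathbb R\times E$ to $E'$. Assume that $L=\partial_U\mathcal N(0,0)$ satisfies $\|U\|\le C\|LU\|$. If $\tau\mapsto U(\tau)$ is continuous, $U(0)=0$ and $\mathcal N(\tau,U(\tau))=0$, then $U$ is analytic at $0$.*

*Proof.* Write the equation as $LU=\mathcal P(\tau,U)=\sum\tau^j\mathcal P_{jk}(U,\dots,U)$, where $\mathcal P_{jk}$ is $k$-linear and $\mathcal P_{00}=\mathcal P_{01}=0$. The lower bound on $L$ shows that small solutions are unique for small $\tau$, and that $U(\tau)=O(\tau)$.

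Suppose that $U(\tau)=\sum_{k<n}U_k\tau^k+O(\tau^n)$. Then $\mathcal P(\tau,U(\tau))$ has an expansion with remainder $O(\tau^{n+1})$, whose coefficients involve only $U_1,\dots,U_{n-1}$. Since $L$ is bounded below and has closed range, the expansion of $U$ extends by one order.

By induction, the norms $\|U_n\|$ are dominated by the Taylor coefficients of the analytic solution of the scalar equation $y=C\sum\|\mathcal P_{jk}\|\tau^jy^k$, $y(0)=0$. So $\sum U_n\tau^n$ converges. Its sum solves the equation, and hence equals $U(\tau)$. □

### Proof of Theorem 3.2

*Step 1: hodograph coordinates.* Rotate so that $\partial_2v(p)\ne0$. By Proposition 3.1, $F$ and $G$ are both $C^\alpha$ near $p$ for some $\alpha$, and $G=\mu F$. Their harmonic extensions $V,W$ from Proposition 2.2(iii) satisfy $\nabla W=\mu\nabla V$ on $t=0$.

The map $y=(x_1,V,t)$ is a $C^{1,\alpha}$ change of coordinates onto a neighborhood of $y^0=(p_1,v(p),0)$ in $\{y_3\ge0\}$, and it is smooth in the interior. Write $x_2=Y(y)$ and $W=Z(y)$, with subscripts denoting derivatives in $y$. Then $\nabla V=(-Y_1,1,-Y_3)/Y_2$.

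The three coordinates $y_i$ are harmonic. The Laplacian therefore becomes $\sum\gamma^{ij}(\nabla Y)\partial_{ij}$, where $\gamma^{ij}=\nabla y_i\cdot\nabla y_j$ is given by
$$\gamma(P)=P_2\,\nabla^2\mathcal E(P),\qquad\mathcal E(P)=\frac{1+P_1^2+P_3^2}{2P_2}.$$
In particular $\gamma^{33}=1$ and $\gamma^{22}=(1+P_1^2+P_3^2)/P_2^2$. Since $x_2$ and $W$ are harmonic,
$$\operatorname{div}\big(\nabla\mathcal E(\nabla Y)\big)=0,\qquad\sum\gamma^{ij}(\nabla Y)Z_{ij}=0. \tag{8}$$

From $\nabla W=Z_1e_1+Z_2\nabla V+Z_3e_3$ we obtain
$$Z_1=Z_3=0\quad\text{and}\quad Z_2=\mu\qquad\text{on }y_3=0. \tag{9}$$
By (S), the condition $Z_3=0$ gives $Z\in C^{2,\alpha}$. By (9), $Z(y_1,y_2,0)=\Psi(y_2)$ with $\Psi\in C^{2,\alpha}$, and (4) follows. From now on we assume that $\Psi''(v(p))\ne0$.

*Step 2: the linearized system.* Fix $\beta<\alpha$, and let $B$ be the closed half-ball of radius $r$ centered at $y^0$. Let $E$ be the space of pairs $(a,b)\in C^{1,\beta}\times C^{2,\beta}$ on the half-space, supported in $B$, with $b=b_3=0$ on $y_3=0$. We give it the norm $[\nabla a]_\beta+[\nabla^2b]_\beta$.

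Let $E'$ be the space of pairs $(\operatorname{div}f,f_0)$, with $f,f_0\in C^\beta$ supported in $B$ and the divergence taken in the open half-space. We give it the quotient norm $\inf_f[f]_\beta+[f_0]_\beta$. Both spaces are complete.

The linearization of (8) is the operator $L:E\to E'$,
$$L(a,b)=\Big(\operatorname{div}\big(\nabla^2\mathcal E(\nabla Y)\nabla a\big),\ \sum\gamma^{ij}b_{ij}+\sum Z_{ij}\,\partial_{P_k}\gamma^{ij}\,a_k\Big).$$
Freeze its coefficients at $y^0$. By (9), the only second derivatives of $Z$ that can be non-zero there are $Z_{22}=\Psi''$ and $Z_{33}$. Moreover $\gamma^{33}$ is constant, and $\partial_{P_k}\gamma^{22}=-2\gamma^{2k}/P_2$. Undoing the linear part of the change of coordinates, the frozen operator becomes
$$\big(Y_2^{-1}\Delta a,\ \Delta b+\ell\cdot\nabla a\big),\qquad\ell=-\frac{2\Psi''(v(p))}{Y_2(y^0)}\,\nabla V(p,0).$$

Here $\ell_3\ne0$, because $\partial_tV(p,0)=-F_0(p)\ne0$. By Lemma A.1 the frozen operator is bounded below, uniformly in $r$. If $c\in C^\alpha$ vanishes at $y^0$ and $f$ is supported in $B$, then $[cf]_\beta\le Cr^\alpha[f]_\beta$. So $L$ is bounded below for small $r$, which we now fix.

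*Step 3: translation along the level lines.* Let $\zeta$ be smooth, supported in $B$, and equal to $1$ near $y^0$. For small $\tau$, put
$$\Phi_\tau(y)=y+\tau\zeta(y)e_1,\qquad J=1+\tau\zeta_1,\qquad\partial_i^\tau=\partial_i-\frac{\tau\zeta_i}{J}\partial_1.$$
Then $(\partial_if)\circ\Phi_\tau=\partial_i^\tau(f\circ\Phi_\tau)$. For a vector field $\mathbf a$ we also have $J\sum\partial_i^\tau\mathbf a_i=\operatorname{div}(M_\tau\mathbf a)$, where $M_\tau\mathbf a=J\mathbf a-\tau(\mathbf a\cdot\nabla\zeta)e_1$. Define
$$\mathcal N(\tau,a,b)=\Big(\operatorname{div}\big[M_\tau\nabla\mathcal E(\nabla^\tau(Y+a))-\nabla\mathcal E(\nabla Y)\big],\ \sum\gamma^{ij}(\nabla^\tau(Y+a))\,\partial_i^\tau\partial_j^\tau(Z+b)\Big).$$
By (8), this map takes its values in $E'$. It is analytic near $0$, since $C^\beta(B)$ is a Banach algebra and $\mathcal E$ is rational. Its derivative in $(a,b)$ at $0$ is $L$.

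Set $U(\tau)=(Y\circ\Phi_\tau-Y,\ Z\circ\Phi_\tau-Z)$. By (9), the second component and its normal derivative vanish on $y_3=0$, so $U(\tau)\in E$. The curve $U$ is continuous because $\beta<\alpha$, and $\mathcal N(\tau,U(\tau))=0$ by (8).

By Lemma A.2, $U$ is analytic at $0$. Evaluating its first component at $y^0$ shows that $\tau\mapsto Y(p_1+\tau,v(p),0)$ is analytic. The level line through $p$ is the graph of $x_1\mapsto Y(x_1,v(p),0)$. □

### Proof of Proposition 3.4

By Proposition 3.1, $w$ is analytic on $\Omega$, and $dw\wedge dv=0$ there. So near each $x\in\Omega$ we have $w=\Psi_x(v)$, with $\Psi_x$ analytic.

Fix $x_0\in\Omega$, and let $\Psi$ be the analytic extension of $\Psi_{x_0}$ to a maximal open interval $I$. Let $\Omega'$ be the component of $\Omega\cap v^{-1}(I)$ containing $x_0$. By analytic continuation, $w=\Psi(v)$ on $\Omega'$.

If $\Omega'\ne\Omega$, there is a point $x\in\Omega\cap\partial\Omega'$, and $v(x)$ is an endpoint of $I$. Since $v$ is an open map on $\Omega$, the functions $\Psi_x$ and $\Psi$ agree on a non-empty open set. Then $\Psi_x$ extends $\Psi$ beyond $I$, a contradiction. Thus $w=\Psi(v)$ on $\Omega$, and $G\times F=0$ gives $G=\Psi'(v)F$. □

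### Proof of Proposition 4.1

*Step 1: oscillating shifts.* The annulus $\{j\le|\xi|<j+1\}$ is covered by $O(j^3)$ discs of radius $1/j$. Since $\rho$ has no exponential moment, there are discs $D_n$, with centers $\xi_n\to\infty$ and radii tending to $0$, such that
$$\sigma_n:=\rho(D_n)^{1/2}=e^{-o(|\xi_n|)}.$$
Passing to a subsequence and choosing the frame, we may assume that $\xi_n/|\xi_n|\to e_1$. The functions
$$h_n(x)=\sigma_n^{-1}\int_{D_n}\cos(x\cdot\xi)\,\rho(d\xi)$$
have Cameron–Martin norm at most $1$. Moreover $\sigma_n\to0$, and $h_n(x)=\sigma_n(\cos(x\cdot\xi_n)+o(1))$ uniformly on compact sets.

*Step 2: a countable family of events.* Fix rationals $s$, $c_0$ and $l>0$, an integer $M$, and a closed interval $I'$ with rational endpoints. Put $I=[c_0-l,c_0+l]$. Let $\mathcal B$ be the set of $C^1$ functions $v$ such that:

- $1/M\le|\partial_2v|\le M$ on $I\times I'$;
- there is a holomorphic function $Y$ on $\{|z-c_0|<6l\}$ with $|Y|\le M$, $Y(I)\subset I'$ and $v(x_1,Y(x_1))=s$ on $I$.

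By Montel's theorem $\mathcal B$ is closed in $C^1_{\rm loc}$. Any arc as in the statement puts $v$ in one of these countably many sets. It suffices to prove that $\mathbb P(v\in\mathcal B)=0$.

Approximate $\mathbf 1_{\mathcal B}$ in $L^2$ by a bounded continuous function of finitely many values of $v$. The law of $v+h_n$ has a density of $L^2$ norm at most $e^{1/2}$ with respect to the law of $v$, and $h_n\to0$ pointwise. It follows that $\mathbb E|\mathbf 1_{\mathcal B}(v+h_n)-\mathbf 1_{\mathcal B}(v)|\to0$. So if $\mathbb P(v\in\mathcal B)>0$, then for each large $n$ there is a path $v$ such that $v$ and $v+h_n$ both belong to $\mathcal B$.

*Step 3: counting zeros.* Let $Y$ and $\widetilde Y$ be the two graphs. By the mean value theorem,
$$\widetilde Y(x_1)-Y(x_1)=-\frac{h_n(x_1,\widetilde Y(x_1))}{\vartheta(x_1)}\quad\text{on }I,$$
where $\vartheta$ has constant sign and $|\vartheta|\le M$.

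The quantity $\xi_n\cdot(x_1,\widetilde Y(x_1))$ increases by $(2l+o(1))|\xi_n|$ between the endpoints of $I$. Hence $\widetilde Y-Y$ has $k\ge c|\xi_n|$ zeros $z_1,\dots,z_k$ in $I$, and $\sup_I|\widetilde Y-Y|\ge\sigma_n/(2M)$.

The maximum principle for $(\widetilde Y-Y)/\prod(z-z_i)$ on $\{|z-c_0|\le5l\}$ gives $\sup_I|\widetilde Y-Y|\le2M\,2^{-k}$. For large $n$ this contradicts $\sigma_n=e^{-o(|\xi_n|)}$. □

### Proof of Theorem 4.2(ii)

The spectral measure of $v$ has density $g/|\xi|^2$, so Proposition 4.1 applies. We work in its frame. The variables $F_0(x)$ and $F_2(x)$ are non-degenerate, so by Fubini's theorem $F_0F_2\ne0$ almost everywhere, almost surely. Fix a path with this property and that of Proposition 4.1.

Suppose that $G\times F=0$ on a disc. By Theorem 3.2, it contains a smaller disc $D$ on which $F_0F_2\ne0$ and $G=\Psi'(v)F$. If $\Psi''$ were not identically zero on the open interval $v(D)$, it would be non-zero at a rational point $s$. Theorem 3.2 would then give an analytic arc in $\{v=s\}$ along which $\partial_2v\neq0$, which is excluded.

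So $G=cF$ on $D$ for a constant $c$. Proposition 2.2(iv), applied to $G-cF$, gives $G=cF$ everywhere. □

### Proof of Theorem 4.2(i)

By (ii), we may assume that $F$ is of analytic type. We need the following consequence of the maximum principle, a tool that was brought to the direction problem in [12].

**Lemma A.3.** *Let $h$ and $w$ be bounded functions with bounded Hölder gradients, and let $[s_-,s_+]$ be the closure of the range of $h$. Suppose that $w=\Psi(h)$, where $\Psi$ is continuous on $[s_-,s_+]$ and differentiable inside. Suppose also that for each $s\in(s_-,s_+)$ there is a point $x$ with $h(x)=s$ and $\Lambda w(x)=\Psi'(s)\Lambda h(x)$. Then $\Psi$ is affine.*

*Proof.* Subtracting an affine function from $\Psi$ preserves the hypotheses, so we may assume that $\Psi(s_\pm)=0$. If $\Psi\neq0$, it has a non-zero global extremum at an interior point $s$. At the corresponding point $x$ we have $\Lambda w(x)=0$, since $\Psi'(s)=0$. But $w$ is non-constant and has a global extremum at $x$, so $\Lambda w(x)\ne0$ by (1). □

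Let $h(x)=\mathbb E[v(0)v(x)]$. This function is smooth, $h(0)>0$, and $\Lambda h$, $h$ and all derivatives of $h$ tend to $0$ at infinity. Put $\omega(x)=\sqrt{\log(2+|x|)}$, and let $B_R$ be the centered disc of radius $R$.

*Step 1: almost sure properties of the path.*

(a) *The critical set of $v$ is locally finite.* Divide a bounded square into squares of side $\varepsilon$. On the event $\{|\nabla^2v|\le M\}$, a small square can contain a critical point only if $|\nabla v|\le M\varepsilon$ at its center. This has probability $O(\varepsilon^2)$, since $\nabla v$ is non-degenerate. Fatou's lemma concludes.

(b) *We have $|v|+|\nabla v|\le C\omega$ for a random constant $C$.* This follows from Gaussian concentration on unit squares and the Borel–Cantelli lemma.

(c) *We have $\max_{B_R}(\pm v)\ge c\sqrt{\log R}$ for large $R$, with $c>0$.* Choose $l$ such that $h(x)\le h(0)/2$ for $|x|\ge l$. Sudakov's inequality gives $\mathbb E\max_{j\le n}v(jle_1)\ge c'\sqrt{\log n}$. By concentration, the maximum is less than half of this bound with probability at most $n^{-c''}$. Apply the Borel–Cantelli lemma along $n=2^i$, and use the symmetry of $v$.

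(d) *There are points $x_n$ and a constant $K$ such that*
$$v(x_n+\cdot)\to h,\qquad F_0(x_n+\cdot)\to\Lambda h\quad\text{locally uniformly},\qquad|v(x_n+\cdot)|\le K\omega. \tag{10}$$

To prove (d), put $\mathbf v=(v,F_0)$ and $\mathbf h=(h,\Lambda h)$. By (b), there is a deterministic $K_0$ with $\mathbb P(|v|\le K_0\omega)>0$. Cover $C(\overline B_n;\mathbb R^2)$ by countably many balls of radius $1/(2n)$. For one of them, with positive probability, $\mathbf v$ lies in that ball and $|v|\le K_0\omega$.

If $\mathbf v'$ is an independent copy, $(\mathbf v-\mathbf v')/\sqrt2$ has the law of $\mathbf v$. So the event
$$\{|\mathbf v|\le1/n\text{ on }B_n,\ \ |v|\le2K_0\omega\text{ on }\mathbb R^2\}$$
has positive probability. Since $\mathbf h=\mathbb E[v(0)\mathbf v(\cdot)]$ belongs to the Cameron–Martin space, the same is true of
$$\{|\mathbf v-\mathbf h|\le1/n\text{ on }B_n,\ \ |v|\le K\omega\text{ on }\mathbb R^2\},\qquad K=2K_0+2h(0).$$
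The covariances of $\mathbf v$ tend to zero, so $\mathbf v$ is ergodic [1, Section 6.5]. Almost surely, for every $n$, some translate of $\mathbf v$ lies in the last event. This proves (d).

Fix an analytic path with properties (a)–(d), and a monogenic signal $G$ with $G\times F=0$. The set $\Omega=\{\nabla v\ne0\}$ is connected and has full measure by (a), and $v(\Omega)=\mathbb R$ by (c). Proposition 3.4 gives $w=\Psi(v)$ and $G=\Psi'(v)F$ on $\Omega$, with $\Psi$ analytic on $\mathbb R$.

*Step 2: growth of $\Psi$.* Let $s$ be large and $R=\exp((s+1)^2/c^2)$. By (c), there are points $x_\pm\in B_R$ with $\pm v(x_\pm)\ge s+1$. By (b), $\pm v\ge s$ on the discs of radius $1/R$ around them.

Consider the translates of the segment $[x_-,x_+]$ in the normal direction, by at most $1/R$. All but finitely many lie in $\Omega$. By Fubini's theorem, on one of these the integral of $|\nabla w|$ is at most
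$$R\int_{B_{R+1}}|G|\le CR^{m+1}.$$
Along this segment $v$ takes every value in $[-s,s]$. Hence the oscillation of $\Psi$ on $[-s,s]$ is at most $CR^{m+1}$, and
$$|\Psi(s)|\le Ce^{Cs^2}\qquad\text{for all }s\in\mathbb R. \tag{11}$$

*Step 3: passage to the limit.* Apply (2) to the translates of $G$. For all large $k$ and all $\eta\in C_c^\infty$,
$$\int\Psi'(v(x_n+y))\,F_0(x_n+y)\,\Delta^k\eta(y)\,dy=\int\Psi(v(x_n+y))\,\Lambda\Delta^k\eta(y)\,dy.$$
By (10) and (11), $|\Psi(v(x_n+y))|\le C(2+|y|)^{CK^2}$ uniformly in $n$. Also $\Lambda\Delta^k\eta(y)=O(|y|^{-3-2k})$. For large $k$, dominated convergence therefore gives
$$\Delta^k\big(\Psi'(h)\Lambda h-\Lambda\Psi(h)\big)=0.$$

The function in parentheses is bounded, and it tends to $0$ at infinity by (1). Being polyharmonic, it vanishes. By Lemma A.3, $\Psi$ is affine on the range of $h$, which is a non-trivial interval. As $\Psi$ is analytic, it is affine on $\mathbb R$, and $G=\Psi'(v)F$ is a constant multiple of $F$. □

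### Proof of Theorem 5.1

This is the usual argument for Tikhonov regularization. The functionals $\mathcal L_n(G)=\int_{B_1}G\cdot\nu_n$ converge in the dual norm to $\mathcal L(G)=\int_{B_1}G\cdot\nu$, and $\mathcal L(F)=\int_{B_1}A>0$. For large $n$ the signal $F/\mathcal L_n(F)$ is feasible, so the strictly convex and coercive problem (5) has a unique solution. Comparison with this signal gives
$$\|\widetilde G_n\times\nu_n\|^2+\lambda_n\|\widetilde G_n\|^2\le\frac{\|F\times\nu_n\|^2+\lambda_n\|F\|^2}{\mathcal L_n(F)^2}.$$
Thus $\widetilde G_n\times\nu_n\to0$ and $\limsup\|\widetilde G_n\|\le\|F\|/\mathcal L(F)$.

Since $\nu_n\to\nu$ in $L^2_{\rm loc}$, every weak limit point $G$ satisfies $G\times\nu=0$ and $\mathcal L(G)=1$. By Theorem 4.2, $G=F/\mathcal L(F)$. Weak convergence and the bound on the norms give strong convergence. □

### Proof of Theorem 5.2

The field $F$ has $C^1$ paths, and $F(x)$ is a non-degenerate Gaussian vector of $\mathbb R^3$. The covering argument of (a) above, now with probability $O(\varepsilon^3)$ per square, shows that $F$ does not vanish. So $\nu$ is continuous.

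*Uniqueness.* Let $G\in\mathcal H_{\rm per}$ satisfy $G\times\nu=0$. If $(g_k)$ has no exponential moment, the proof of Theorem 4.2(ii) applies unchanged.

Otherwise $F$ is analytic, and the critical set of $v$ is locally finite as in (a). By Proposition 3.1, $G$ is Hölder everywhere. By Proposition 3.4, $w=\Psi(v)$ and $G=\Psi'(v)F$ on $\Omega=\{\nabla v\ne0\}$, with $v(\Omega)=(\min v,\max v)$. The derivative $\Psi'$ is bounded, so $\Psi$ extends continuously to the closed interval. The potentials are periodic, and $\Lambda w=G_0=\Psi'(v)\Lambda v$ on $\Omega$. Lemma A.3 shows that $\Psi$ is affine. In both cases $G\in\mathbb RF$.

*Stability.* If (6) fails, there are unit vectors $G^n\in\mathcal H_{\rm per}$, orthogonal to $F$, with $G^n\times\nu\to0$ in $L^2$. By uniqueness, $G^n\to0$ weakly. Put $a_n=G^n\cdot\nu$. Then $G^n-a_n\nu\to0$ strongly, $a_n\to0$ weakly, and $\|a_n\|_{L^2}\to1$.

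The commutator of $\mathcal R_k$ with a continuous function is compact on $L^2(\mathbb T^2)$. This is clear for trigonometric polynomials, and follows in general by uniform approximation. The relations $G_k^n=\mathcal R_kG_0^n$ and $G_0^n=-\sum_k\mathcal R_kG_k^n$ therefore give, in $L^2$,
$$\nu_ka_n-\nu_0\mathcal R_ka_n\to0\quad(k=1,2),\qquad\nu_0a_n+\sum_{k=1}^2\nu_k\mathcal R_ka_n\to0,$$
where $\nu_0,\nu_1,\nu_2$ are the components of $\nu$. Multiply the first two relations by $\nu_k$ and the last by $\nu_0$, and add them. Since $|\nu|=1$, we obtain $a_n\to0$ in $L^2$, a contradiction. □
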